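# How many counts does a binned density functional estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binned estimators of integrated squared density derivatives replace a sample of size $n$ by $N$ counts. We find the best accuracy that any such method can have. The densities are bounded, supported on the unit cube in $\mathbb R^d$, and lie in a Sobolev ball of order $s>\max(m,d/4)$, where $m$ is the order of the derivative. The binning weights are arbitrary numbers of $O(\log n)$ bits, chosen without reference to the data, and the estimator is any function of the counts. For $N$ between a positive power of $n$ and $n$, we determine the minimax error up to constant factors, both for fixed and for randomised rules. When $s>2m+d/4$, a randomised rule attains root-$n$ accuracy with polynomially fewer counts than every fixed rule. The lower bounds rest on a general bound for the number of large eigenvalues of the Fisher information in an additive summary.

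*Keywords:* Binned kernel estimator; Density functional; Fisher information; Hashing; Minimax lower bound

## 1. Introduction

### 1.1. Motivation

Plug-in bandwidth selectors require estimates of functionals $\int f^{(r)}f$ of a density $f$, and these are usually computed from binned data. González-Manteiga, Sánchez-Sellero and Wand (1996) expanded the error caused by simple and by linear binning. They tabulated the smallest grids for which this error is minor relative to the estimation error, and warned that detailed multivariate densities may call for more grid points than can be stored.

Their calculations concern two particular rules. One could also use signed weights, irregular cells, Fourier coefficients or random weights, and one could process the counts in a more elaborate way. The purpose of this paper is to determine how much all such changes can gain in the minimax sense.

As an illustration, consider estimating $\int f^2$ for a bounded bivariate density with one square-integrable derivative. We show that root-$n$ accuracy requires of order $n^{1/2}$ counts if the rule is fixed. If the rule may be drawn at random, the necessary and sufficient order is $n^{1/3}$. The better rule uses a coarse grid and lets many unrelated fine-scale features share each of its remaining counts.

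Improved binning schemes for density estimation were studied by Hall and Wand (1996) and Minnotte (1998). Optimal rates for our functionals from the full sample go back to Bickel and Ritov (1988). Projection estimators attain them (Laurent, 1996), and Singh et al. (2016) describe the trade-off between accuracy and cost obtained by truncating such an estimator. Our upper bound for fixed rules is essentially that trade-off. Our randomised rule combines it with the sketches of Alon et al. (1999) and Charikar et al. (2004), which Zhang (2026) has recently applied to Gaussian kernel sums.

To our knowledge the matching lower bounds, and the resulting rates, are new. The closest lower bounds come from two directions. Acharya et al. (2020) and Szabó et al. (2023) showed that shared randomness helps in distributed testing, and one of our error terms has the form of their shared-randomness threshold. They limit the message sent by each machine, whereas we limit the size of a sum over all observations. Gribelyuk et al. (2025) give dimension bounds for integer linear sketches using discrete Gaussian input vectors. Here the input is a sample from a smooth density, and the weights may vary arbitrarily at every scale.

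Section 2 states the results and describes the optimal rules. Section 3 evaluates the required numbers of counts in some examples, and Section 4 concludes. The proofs are in two appendices.

### 1.2. Notation

For a multi-index $r$, $|r|$ is the sum of its entries and $f^{(r)}$ is the corresponding partial derivative. For other vectors $|\cdot|$ is the Euclidean norm. We write $H^s$ for the $L^2$ Sobolev space on $\mathbb R^d$, and $\preceq$ for the usual order on symmetric matrices. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $N$, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. Main results

### 2.1. General binning rules

Fix $r$ with $|r|=2m$, where $m\ge0$, and write $r=a+b$ with $|a|=|b|=m$. The target is

$$\theta(f)=(-1)^m\int f^{(a)}f^{(b)},$$

which equals $\int f^{(r)}f$ for smooth $f$. The data $X_1,\dots,X_n$ are independent with density $f$ in

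$$\mathcal F=\{\text{densities } f:\ f=0\text{ outside }[0,1]^d,\ \|f\|_{H^s}\le B,\ \|f\|_\infty\le B\}.$$

A *binning rule with $N$ counts* is a measurable map $w:[0,1]^d\to\mathbb Z^N$ whose entries are at most $n^\nu$ in absolute value, where $\nu$ is a constant. The counts are

$$S=\sum_{i=1}^n w(X_i),$$

and a *binned estimator* is any function $G(S)$. After a change of units this includes simple, linear and higher-order binning on a preassigned grid, with weights held to $O(\log n)$ bits. Some limit on precision is needed: the weights $(n+1)^j$, with $j$ the index of a cell, pack an arbitrarily fine histogram into one count.

The method is *fixed* if $w$ and $G$ are non-random. It is *randomised* if they may depend on a seed that is independent of the data. In both cases they may depend on $n$, $N$ and $\mathcal F$. Let $R_{\rm fix}(n,N)$ and $R_{\rm ran}(n,N)$ be the infima of

$$\sup_{f\in\mathcal F}\big[E\{G(S)-\theta(f)\}^2\big]^{1/2}$$

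over the two types of method, the expectation including the seed. The familiar rate for the full sample is

$$\rho_n=n^{-1/2}+n^{-4(s-m)/(4s+d)}.$$

**Theorem 1.** *Suppose that $s>\max(m,d/4)$ and $0<\kappa<1$, and that the constants $B$ and $\nu$ are sufficiently large, depending only on $d$, $r$ and $s$. Then, for large $n$ and uniformly in $n^\kappa\le N\le n$,*

$$R_{\rm fix}(n,N)\asymp\rho_n+N^{-2(s-m)/d},$$

$$R_{\rm ran}(n,N)\asymp\rho_n+N^{-2(s-m)/d-1/2}+(nN^{1/2})^{-2(s-m)/(2s+d)}.$$

No logarithmic factors are lost. The term $N^{-2(s-m)/d}$ is the bias due to detail that a grid of $N$ points cannot resolve, and no fixed rule improves on it. Randomisation reduces it by the factor $N^{-1/2}$. The price is the last term, which reflects the sampling noise carried by that detail.

**Corollary 1.** *Under the same conditions on $s$, $B$ and $\nu$, the error $O(\rho_n)$ is attainable with $N_n\le n$ counts if and only if $\liminf N_n/n^\alpha>0$. If $s\le 2m+d/4$, then $\alpha=2d/(4s+d)$ for both types of method. If $s>2m+d/4$, then $\rho_n\asymp n^{-1/2}$ and*

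$$\alpha_{\rm fix}=\frac d{4(s-m)}\ >\ \alpha_{\rm ran}=\max\Big\{\frac d{4(s-m)+d},\ \frac{d+4m-2s}{2(s-m)}\Big\}.$$

This follows by comparing each term in Theorem 1 with $\rho_n$, taking $\kappa<\alpha$ and noting that extra counts never increase the minimax error. The first entry of the maximum is the larger one exactly when

$$s>\tfrac12\{3m+(m^2+md+d^2/2)^{1/2}\}.$$

For $\int f^2$ this additional change of regime occurs at $s=d/\sqrt8$.

González-Manteiga et al. (1996) measure a binned approximation $\tilde\theta$ to an estimator $\hat\theta$ by the ratio $E(\tilde\theta-\hat\theta)^2/E(\hat\theta-\theta)^2$. Suppose that $\hat\theta$ has error $O(\rho_n)$ over $\mathcal F$. By the triangle inequality, this ratio can stay bounded over $\mathcal F$ only if at least $cn^\alpha$ counts are used.

### 2.2. Rules that attain the bounds

Take compactly supported orthonormal tensor-product wavelets with more than $s$ continuous derivatives, and levels $0\le j_0\le j_1$. The *coarse* functions $\phi_\ell$ are the scaling functions at level $j_0$. The *fine* functions are the wavelets at levels $j_0,\dots,j_1-1$. Keep only those whose supports meet $[0,1]^d$.

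Assign each fine index $\ell$ a sign $\epsilon_\ell$ and a bucket $h(\ell)\in\{1,\dots,N_1\}$. Both are uniformly distributed. The signs are four-wise independent, the buckets are pairwise independent, and the two families are independent of each other. Let $u(x)$ be the vector with entries

$$\phi_\ell^{(a)}(x)\quad(\ell\text{ coarse}),\qquad \sum_{\ell\text{ fine}:\ h(\ell)=j}\epsilon_\ell\phi_\ell^{(a)}(x)\quad(1\le j\le N_1).$$

Define $v(x)$ likewise, with $b$ in place of $a$. The weights are $u$, $v$ and the scalar $u\cdot v$, and the estimator is

$$\tilde\theta=\frac{(-1)^m}{n(n-1)}\Big\{\sum_i u(X_i)\cdot\sum_i v(X_i)-\sum_i u(X_i)\cdot v(X_i)\Big\}.\tag{2.1}$$

When $j_1=j_0$ this is a fixed rule on a regular grid. In general each observation updates $O(1+j_1-j_0)$ counts, and (2.1) is evaluated from the counts in $O(N)$ operations. The tuning is given in Appendix A.

### 2.3. The information in a set of counts

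Let $(Z_i,W_i)$, $i=1,2,\dots$, be independent and identically distributed. Here $W_i$ lies in a finite abelian group $\mathbb G$, and $Z_i$ is a finite-dimensional vector with

$$EZ_i=0,\qquad \operatorname{Cov}Z_i\preceq I,\qquad |Z_i|^2\le\Lambda.\tag{2.2}$$

Put $S_k=W_1+\dots+W_k$ and

$$A_k=k\operatorname{Cov}\{E(Z_1\mid S_k)\}.$$

If $Z_i$ is a score vector, then $kA_k$ is the Fisher information in $S_k$. Since $E(Z_1\mid S_k)=E(k^{-1}\sum_{i\le k}Z_i\mid S_k)$, we always have $A_k\preceq I$.

**Theorem 2.** *For each $0<\varepsilon<1$ there are constants $C_\varepsilon$ and $k_\varepsilon$, depending only on $\varepsilon$, with the following property. Under (2.2), if $k\ge k_\varepsilon$, then at most*

$$C_\varepsilon\Big(1+\frac{\log|\mathbb G|}{\log k}\Big)$$

*eigenvalues of $A_k$ exceed $\Lambda k^{\varepsilon-1}$.*

Thus $N$ counts of $O(\log k)$ bits carry appreciable information in only $O(N)$ directions, however they are defined and decoded. The threshold cannot be replaced by zero, because counts can record individual observations from a small set spread over the sample space, and these carry a little information in every direction.

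## 3. Numerical results

Table 1 evaluates Corollary 1 for $\int f^2$ and for the fourth-order functionals used in plug-in bandwidth selection. The entries are exact exponents; constant factors are not addressed.

**Table 1.** Exponents $\alpha$ such that order $n^\alpha$ counts are necessary and sufficient for error $O(\rho_n)$

| $2m$ | $d$ | $s$ | $\rho_n$ | Fixed | Randomised |
|---|---|---|---|---|---|
| 0 | 2 | 1 | $n^{-1/2}$ | 1/2 | 1/3 |
| 0 | 3 | 1 | $n^{-1/2}$ | 3/4 | 1/2 |
| 4 | 1 | 5 | $n^{-1/2}$ | 1/12 | 1/13 |
| 4 | 2 | 4 | $n^{-4/9}$ | 2/9 | 2/9 |
| 4 | 2 | 5 | $n^{-1/2}$ | 1/6 | 1/7 |
| 4 | 3 | 5 | $n^{-1/2}$ | 1/4 | 1/5 |

Randomisation gives a large saving for $\int f^2$ and a smaller one for the fourth-order functionals. In the fourth row, where root-$n$ estimation is impossible, it does not change the order.

## 4. Conclusions

Over the classes considered, the storage needed by a binned functional estimator can be determined to within a constant factor. A regular grid with wavelet weights is rate-optimal among fixed rules. Hashing the detail below the grid scale is rate-optimal among randomised rules. These are worst-case statements for known smoothness, and they do not give the best grid for an individual density such as a normal mixture.

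The obstacle is that counts add the same function of each observation. Limited memory alone does not produce it. To see this, let $s\ge2m+5d/4$. List the Fourier coefficients $\hat f_j$ of $f$ on the unit cube in order of increasing frequency. Then $\theta(f)=\sum_j\omega_j|\hat f_j|^2$ with $|\omega_j|\le Cj^{2m/d}$, and $\sum_j j^{2s/d}|\hat f_j|^2\le C$.

For each $j\le K=n^{d/\{4(s-m)\}}$ in turn, use $n_j=\lfloor n/(2j^2)\rfloor$ new observations to form the unbiased $U$-statistic for $|\hat f_j|^2$. This needs one running sum, and has variance at most $C(|\hat f_j|^2/n_j+n_j^{-2})$. The resulting estimate of $\theta$ has bias $O(n^{-1/2})$ and variance $O(n^{-1}+K^{4m/d+5}n^{-2})=O(n^{-1})$. So one pass with $O(\log n)$ bits achieves an accuracy for which every binning rule needs a positive power of $n$ counts.

It would be of interest to settle the case $s\le d/4$ and to allow for unknown $s$.

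## Appendix A. Proof of Theorem 1

Put

$$\sigma=s/d>\tfrac14,\qquad \mu=m/d,\qquad \tau=\sigma-\mu>0,\qquad K_0=n^{2/(4\sigma+1)}.$$

Then $K_0\le n$ and $\rho_n=n^{-1/2}+K_0^{-2\tau}$. Also put $K_1=(nN^{1/2})^{1/(2\sigma+1)}$, so that the last term in Theorem 1 is $K_1^{-2\tau}$. If $N\le K_0$, then $N\le K_1\le K_0$. If $N>K_0$, then $K_1>K_0$.

### A.1. Upper bounds

Let $K=2^{j_1d}$, and let $P_j$ be the projection onto the span of the level-$j$ scaling functions. We use the standard inequalities (Meyer, 1992)

$$\|g-P_jg\|_2\le C2^{-j(s-m)}\|g\|_{H^{s-m}},\qquad \|P_jg\|_{H^m}\le C\{1+2^{j(2m-s)}\}\|g\|_{H^{s-m}}.$$

Define

$$U_{\ell\ell'}=\frac1{n(n-1)}\sum_{i\ne i'}\phi_\ell^{(a)}(X_i)\phi_{\ell'}^{(b)}(X_{i'}).$$

Expanding (2.1) gives $(-1)^m\tilde\theta=U+\Delta$, where

$$U=\sum_\ell U_{\ell\ell},\qquad \Delta=\sum_{\ell\ne\ell'\text{ fine}}\epsilon_\ell\epsilon_{\ell'}1\{h(\ell)=h(\ell')\}U_{\ell\ell'}.$$

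Integration by parts gives $EU=\int(P_{j_1}f^{(a)})(P_{j_1}f^{(b)})$, so the bias of $(-1)^mU$ is $O(K^{-2\tau})$.

On the cube, the kernel of $U$ is a derivative of the kernel of $P_{j_1}$. It is bounded by $CK^{1+2\mu}1\{|x-y|\le CK^{-1/d}\}$. Its two conditional means are $(-1)^m(P_{j_1}f^{(b)})^{(a)}$ and $(-1)^m(P_{j_1}f^{(a)})^{(b)}$, which have $L^2$ norm $O(1+K^{2\mu-\sigma})$. As $f\le B$, the variance formula for $U$-statistics yields

$$\operatorname{sd}(U)\le C\{n^{-1/2}(1+K^{2\mu-\sigma})+K^{2\mu+1/2}/n\}.$$

Since $n^{-1/2}K^{2\mu-\sigma}\le K^{-2\tau}+K^{2\mu}/n$, it follows that

$$[E\{(-1)^mU-\theta\}^2]^{1/2}\le C(n^{-1/2}+K^{-2\tau}+K^{2\mu+1/2}/n).\tag{A.1}$$

Given the data, the mean square of $\Delta$ is at most $2N_1^{-1}\sum_{\ell,\ell'\text{ fine}}U_{\ell\ell'}^2$. The matrix $(U_{\ell\ell'})$ is an average over all splits of the sample into two halves. Each split contributes the outer product of the mean of $(\phi_\ell^{(a)})_\ell$ over one half and the mean of $(\phi_\ell^{(b)})_\ell$ over the other.

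Restricted to fine indices, these two vectors have squared length at most $CK^{1+2\mu}$ at every point. Their expectations have squared length at most $C2^{-2j_0(s-m)}$. By convexity and the independence of the halves,

$$(E\Delta^2)^{1/2}\le CN_1^{-1/2}\{2^{-2j_0(s-m)}+K^{1+2\mu}/n\}.\tag{A.2}$$

Choose $2^{j_0d}\asymp\min(N,K_0)$ and $N_1\asymp N$, with constants small enough that there are at most $N$ counts in all. Taking $j_1=j_0$, we have $\Delta=0$, and (A.1) is $O(\rho_n+N^{-2\tau})$. This proves the bound for fixed rules, and also for randomised rules when $N>K_0$.

When $N\le K_0$, take $j_1\ge j_0$ with $K\asymp K_1$. Then

$$K^{2\mu+1/2}/n\le CK^{2\mu+1}/(nN^{1/2})\asymp K_1^{-2\tau},$$

so (A.1) and (A.2) sum to $O(n^{-1/2}+K_1^{-2\tau}+N^{-2\tau-1/2})$.

Finally, all weights are bounded by a fixed power of $n$. Rounding them to multiples of a sufficiently small fixed power of $1/n$ changes (2.1) by $O(1/n)$. A change of units then gives integer weights bounded by $n^\nu$.

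### A.2. Perturbations used in the lower bounds

The counts are determined by their residues modulo an integer just above $2n^{\nu+1}$. We therefore regard $w$ as taking values in a group $\mathbb G$ with $\log|\mathbb G|\le CN\log n$, and $G$ as a function on $\mathbb G$. Throughout, $R$ is the maximal root mean squared error of the method under consideration.

Fix a smooth density $f_0$ supported in $[0,1]^d$ and equal to 1 on $[1/4,3/4]^d$. Assume $B\ge1+\|f_0\|_{H^s}+\|f_0\|_\infty$. Divide the smaller cube into $K=J^d$ equal cubes with lower corners $x_j$. For $\zeta\in C_c^\infty((0,1)^d)$ put

$$\zeta_j(x)=(2J)^{d/2}\zeta\{2J(x-x_j)\}.$$

If $\sum_j u_j\zeta_j$ has integral zero, then

$$\Big\|\sum_j u_j\zeta_j\Big\|_{H^s}\le CK^\sigma|u|,\qquad \theta\Big(f_0+\sum_j u_j\zeta_j\Big)=\theta(f_0)+(2J)^{2m}\theta(\zeta)|u|^2.\tag{A.3}$$

The first statement follows from the disjoint supports for integer $s$, and by interpolation otherwise. The second holds because $f_0$ is constant on these supports.

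There is a density $\beta\in C_c^\infty((0,1)^d)$ with $\theta(\beta)\ne0$. Otherwise, by polarisation, $\int\zeta^{(r)}\zeta'$ would vanish for all nonnegative test functions $\zeta,\zeta'$, and hence for all test functions, which is false. A normalised difference of two disjoint half-scale copies of $\beta$ gives $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, $\int\psi^2=1$ and $\theta(\psi)\ne0$.

### A.3. The terms $\rho_n$, $K_1^{-2\tau}$ and $N^{-2\tau}$

Consider

$$f_u=f_0+\sum_j u_j\psi_j,\qquad |u_j|\le\delta K^{-\sigma-1/2}.$$

For a small constant $\delta$, each $f_u$ lies in $\mathcal F$ and is at least $1/2$ on the smaller cube. Moreover $\theta(f_u)=\theta(f_0)+\vartheta|u|^2$ with $|\vartheta|\asymp K^{2\mu}$. Changing the signs of $\theta$ and $G$ if necessary, assume $\vartheta>0$.

Le Cam's two-point argument, with $K=1$ and $u=\delta/2$ against $u=\delta(1+n^{-1/2})/2$, gives $R\ge cn^{-1/2}$.

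For general $K$, either

$$R\ge\vartheta\delta^2K^{-2\sigma}/8,\tag{A.4}$$

or the following argument applies. Let $\Psi(u)=E_uG(S)$, averaged also over the seed. This is a polynomial in $u$, and $|\Psi(u)-\theta(f_u)|\le R$. Let $u^*$ minimise $\Psi(u)-\vartheta|u|^2/2$ over the parameter cube. Comparison with $u=0$ gives $\vartheta|u^*|^2/2\le2R$. If (A.4) fails, then $|u^*|^2<\delta^2K^{-2\sigma}/2$, so fewer than $K/2$ coordinates of $u^*$ are at an end of their range. Call the others *free*. At $u^*$, the Hessian in the free coordinates satisfies

$$\nabla^2\Psi\succeq\vartheta I.\tag{A.5}$$

Let the data have density $f_{u^*}$. Let $Z_i$ have entries $2^{-1/2}\psi_j(X_i)/f_{u^*}(X_i)$ for free $j$, and let $W_i=w(X_i)$. Then (2.2) holds with $\Lambda=CK$. Differentiating the product density twice in a direction $e$ gives

$$e^{\top}(\nabla^2\Psi)e=2n(n-1)E\{G(S)(e\cdot Z_1)(e\cdot Z_2)\}.\tag{A.6}$$

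Put $k=\lfloor n/2\rfloor$ and $\varepsilon=\min\{\kappa(2\sigma-\frac12),\frac12\}$, so that

$$K^{-1/2}n^{-\varepsilon}\ge K^{-2\sigma}\quad\text{whenever }K\ge n^\kappa.\tag{A.7}$$

For each seed, Theorem 2 shows that at most $C_1N$ eigenvalues of $A_k$ exceed $CKn^{\varepsilon-1}$, where $C_1\ge1$ does not depend on $K$. All eigenvalues are at most 1.

*Randomised rules.* Take the trace in (A.5) and (A.6). For each seed apply Lemma 1 below to all eigenvectors, and then average over the seed. The average of the conditional standard deviation of $G(S)$ is at most $R$. Hence

$$\vartheta K/2\le CnR\min\{K^{1/2},\ N^{1/2}+K^{3/2}n^{\varepsilon-1}\}.$$

Allowing for the alternative (A.4), and using (A.7), we obtain

$$R\ge cK^{2\mu}\min\{K^{-2\sigma},K^{1/2}/n\}\quad\text{for all }K,$$

$$R\ge cK^{2\mu}\min\{K^{-2\sigma},K/(nN^{1/2})\}\quad\text{for }K\ge n^\kappa.$$

The choice $K\asymp K_0$ in the first gives $R\ge cK_0^{-2\tau}$. If $N\le K_0$, the choice $K\asymp K_1$ with $K\ge K_1$ in the second gives $R\ge cK_1^{-2\tau}$. If $N>K_0$, this already follows from $K_1>K_0$. These bounds apply in particular to fixed rules.

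*Fixed rules.* Take $K\asymp N$ with $K\ge4C_1N$. There is now a single matrix $A_k$, and it has a set $\mathcal J$ of at least $K/4$ eigenvalues that are at most $CKn^{\varepsilon-1}$. Sum (A.6) over the corresponding eigenvectors. By (A.5) and Lemma 1,

$$\vartheta|\mathcal J|\le CnR\,|\mathcal J|^{1/2}Kn^{\varepsilon-1}.$$

Thus $R\ge c\vartheta K^{-1/2}n^{-\varepsilon}\ge c\vartheta K^{-2\sigma}$. Whether or not (A.4) holds, $R\ge cN^{-2\tau}$.

### A.4. The term $N^{-2\tau-1/2}$

Here we write a random density as a sum of many independent parts, and apply Theorem 2 to the parts instead of the observations.

*The prior.* Let $K\ge N$ and $T=\lceil K^{1+2\sigma}\rceil\ge K^{3/2}$. Draw labels $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,K\}$, and let $\pi_j$ be their relative frequencies. The functions $\bar\beta_j=(2J)^{d/2}\beta_j$ are densities. For a small constant $p\le1/20$, define

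$$f=f_0+p\sum_j(\pi_j-K^{-1})\bar\beta_j=(1-p)f_*+\frac pT\sum_{i=1}^T\bar\beta_{j_i}.$$

The function $f_*=(f_0-pK^{-1}\sum_j\bar\beta_j)/(1-p)$ is non-random, and is a density if $2^dp\|\beta\|_\infty\le1$.

Let $Z_i\in\mathbb R^K$ have entries $K^{1/2}(1\{j_i=j\}-K^{-1})$. These vectors satisfy (2.2) with $\Lambda=K$. Put

$$Q=\{2T(T-1)(K-1)\}^{-1/2}\sum_{i\ne i'}Z_i\cdot Z_{i'}.$$

Then $EQ=0$ and $EQ^2=1$, and Pearson's statistic for the labels is

$$\chi^2=TK\sum_j(\pi_j-K^{-1})^2=K-1+\{2(K-1)(T-1)/T\}^{1/2}Q.$$

Apply (A.3) with $\zeta=\beta$, for which $|u|^2=2^dp^2\chi^2/T$. This gives

$$\theta(f)=\theta_1+\varsigma Q,\qquad |\varsigma|\asymp K^{-2\tau-1/2},$$

with $\theta_1$ and $\varsigma$ non-random. With probability tending to one, $\chi^2\le2K$ and $\max_jK\pi_j\le2$, by the Chebyshev and Chernoff inequalities. For small $p$ these two events imply $f\in\mathcal F$.

We also need the distribution of $Q$. Theorem 1 of Hall (1984) gives asymptotic normality for a $U$-statistic with symmetric degenerate kernel $H$, provided that $(E\tilde H^2+T^{-1}EH^4)/(EH^2)^2\to0$, where $\tilde H(x,y)=E\{H(Z_1,x)H(Z_1,y)\}$. Here $\tilde H=H$, $EH^2=K-1$ and $EH^4\le K^3$. So the condition holds, and $E|Q|\to(2/\pi)^{1/2}$.

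*An accurate estimator is correlated with $Q$.* Suppose that $R\le|\varsigma|/8$. Let $\bar G$ be $(G-\theta_1)/\varsigma$ truncated to $[-1,1]$. Truncation is a contraction, and $\min(x^2,|x|)\ge|x|-1/4$. Therefore, for large $n$,

$$E\{Q\bar G(S)\}\ge E|Q|-\tfrac14-\tfrac18-2P(f\notin\mathcal F)^{1/2}>0.4.\tag{A.8}$$

*Reduction to independent summands.* Given the labels, generate two independent sequences of points. Each point of the first picks $i\in\{1,\dots,T\}$ uniformly and is then drawn from $\bar\beta_{j_i}$. The points of the second are drawn from $f_*$. A sample from $f$ consists, up to order, of the first $M$ points of the first sequence and the first $n-M$ of the second, where $M$ is binomial $(n,p)$.

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall, 1984). So we may couple $M$ to a Poisson variable $M'$ with $P(M\ne M')\le p$, the pair being independent of everything else. Let $S'\in\mathbb G$ be the total weight of the first $M'$ points of the first sequence and the first $n-\{M'\bmod(n+1)\}$ points of the second. Then $S'=S$ whenever $M'=M$. Hence (A.8) gives

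$$E\{Q\bar G(S')\}>0.4-2p\ge0.3.$$

Fix a seed for which this inequality holds.

Among the first $M'$ points of the first sequence, consider those that picked $i$. Let $W_i\in\mathbb G\times\mathbb Z_{n+1}$ record their total weight and their number. By Poisson splitting, the pairs $(Z_i,W_i)$ are independent and identically distributed. Averaging $\bar G(S')$ over the second sequence produces a function $G'$ of $W_1+\dots+W_T$, with $|G'|\le1$ and $E(QG')\ge0.3$.

*The contradiction.* Let $\lambda_j$ be the eigenvalues of $A_k$ for these pairs, with $k=\lfloor T/2\rfloor$. By symmetry and Lemma 1,

$$E(QG')=\Big\{\frac{T(T-1)}{2(K-1)}\Big\}^{1/2}E(G'\,Z_1\cdot Z_2)\le C\Big(K^{-1}\sum_j\lambda_j^2\Big)^{1/2}.$$

Since $K\ge n^\kappa$, we have $\log k\ge c\log n$. Theorem 2 with $\varepsilon=1/4$ shows that at most $CN$ eigenvalues exceed $Kk^{-3/4}$, which is at most $CK^{-1/8}$. Hence

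$$0.3\le C(N/K+K^{-1/4})^{1/2},$$

where $C$ does not depend on $K$. This is false for large $n$ if $K\asymp N$ and $K/N$ exceeds a sufficiently large constant. For such $K$ we conclude that $R>|\varsigma|/8\ge cN^{-2\tau-1/2}$.

It remains to prove the lemma used above.

**Lemma 1.** *In the setting of Section 2.3, let $T\ge2k$, and let $G$ be a real function of $S_T$. Let $e_j$ be orthonormal eigenvectors of $A_k$, with eigenvalues $\lambda_j$. For any index set $\mathcal J$,*

$$\Big|\sum_{j\in\mathcal J}E\{G\,(e_j\cdot Z_1)(e_j\cdot Z_2)\}\Big|\le k^{-1}\operatorname{sd}(G)\Big(\sum_{j\in\mathcal J}\lambda_j^2\Big)^{1/2}.$$

**Proof.** By symmetry we may replace $Z_2$ by $Z_{k+1}$. Condition on $S_k$, $S_{2k}-S_k$ and $S_T-S_{2k}$, which determine $G$. This replaces $Z_1$ and $Z_{k+1}$ by

$$V=E(Z_1\mid S_k),\qquad V'=E(Z_{k+1}\mid S_{2k}-S_k).$$

These are independent and centred, each with covariance $A_k/k$. Thus $\sum_{\mathcal J}(e_j\cdot V)(e_j\cdot V')$ has mean zero and variance $k^{-2}\sum_{\mathcal J}\lambda_j^2$. The Cauchy–Schwarz inequality completes the proof. ∎

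## Appendix B. Proof of Theorem 2

We show that many large eigenvalues would force a partial sum, which has at most $|\mathbb G|$ values, to approximate a widely dispersed random vector. Two ingredients are classical. One is the contraction of Hoeffding components under conditioning, as in Dembo et al. (2001). The other is the Fourier method for concentration functions, as in Halász (1977).

Let $q$ be the number of eigenvalues above $\Lambda k^{\varepsilon-1}$. Put $L=\lceil8/\varepsilon\rceil$ and $\gamma=k^{1/L}\le k^{\varepsilon/8}$. We may assume that $q\ge4L$. Projecting $Z_i$ onto the corresponding eigenvectors preserves (2.2), so we may also assume that $Z_i\in\mathbb R^q$ and $A_k\succeq\Lambda k^{\varepsilon-1}I$.

*Step 1: a linear approximation.* Write $Y_i=(Z_i,W_i)$, and define

$$\Gamma=k^{1/2}A_k^{-1/2}E(Z_1\mid S_k),\qquad g_i=E(\Gamma\mid Y_i).$$

The vector $\Gamma$ is a symmetric function of $Y_1,\dots,Y_k$, with mean zero and identity covariance. The $g_i$ are independent and identically distributed, and the Hoeffding decomposition gives $E|g_1|^2\le q/k$.

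For $j\le k$, let $F_j=E(\Gamma\mid Y_1,\dots,Y_j)$. This conditioning multiplies the mean square of the Hoeffding component of order $l$ by $\binom jl/\binom kl\le(j/k)^l$. Therefore

$$E\Big|F_j-\sum_{i\le j}g_i\Big|^2\le q(j/k)^2.\tag{B.1}$$

By additivity, $F_j$ is a function of $S_j$. It takes at most $|\mathbb G|$ values.

*Step 2: a scale at which $g_1$ avoids all small subspaces.* We have $E(g_1Z_1^{\top})=E(\Gamma Z_1^{\top})=k^{-1/2}A_k^{1/2}$. Let $U$ be a subspace of dimension at most $q/2$, and let $P$ be the projection onto $U^\perp$. Then

$$\Lambda^{1/2}E|Pg_1|\ge E(Z_1^{\top}Pg_1)=k^{-1/2}\operatorname{tr}(PA_k^{1/2}),$$

and so

$$E\operatorname{dist}(g_1,U)\ge\tfrac12qk^{\varepsilon/2-1}.\tag{B.2}$$

Put $t_l=\gamma^l/k$, so that $t_L=1$. We claim that for large $k$ there is a $t\in\{t_0,\dots,t_{L-1}\}$ such that

$$P\{\operatorname{dist}(g_1,U)>t\}\ge p:=\frac{q\gamma}{kt}\quad\text{whenever }\dim U\le\frac q{2L}.\tag{B.3}$$

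If not, choose a violating subspace $U_l$ for each $t_l$, and let $U$ be their sum. Then $\dim U\le q/2$, and

$$\operatorname{dist}(g_1,U)\le t_0+\sum_{l=0}^{L-1}t_{l+1}1\{\operatorname{dist}(g_1,U_l)>t_l\}+|g_1|^2.$$

The last term covers distances greater than 1. The expectation of the right side is at most

$$(1+Lq\gamma^2+q)/k\le(L+2)qk^{\varepsilon/4-1}.$$

This contradicts (B.2) once $k^{\varepsilon/4}>2(L+2)$, and proves the claim.

*Step 3: dispersion of the sum.* Set

$$j=\lceil kt\rceil,\qquad D=\lfloor q/(2L)\rfloor,\qquad \xi=(g_1-g_2)/t.$$

Then $j\le\min(k,2kt)$, $D\ge q/(4L)$ and $jp/(2D)\ge\gamma$. Condition on $g_2$ and apply (B.3) to the span of $U$ and $g_2$. This shows that $P\{\operatorname{dist}(\xi,U)>1\}\ge p$ whenever $\dim U<D$.

Construct $\xi_1,\dots,\xi_D$ in sequence. Given its predecessors, $\xi_i$ has the law of $\xi$ conditioned to lie at distance greater than 1 from their span. Let $\varphi$ be the characteristic function of $g_1/t$. For every $v\in\mathbb R^q$ and every $i$,

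$$1-|\varphi(v)|^2=E\{1-\cos(v\cdot\xi)\}\ge pE\{1-\cos(v\cdot\xi_i)\}.$$

Average over $i$, and use $|\varphi|\le\exp\{-(1-|\varphi|^2)/2\}$ followed by Jensen's inequality. This gives

$$|\varphi(v)|^j\le E\exp\Big[-\gamma\sum_{i=1}^D\{1-\cos(v\cdot\xi_i)\}\Big].$$

Now let $v$ be standard normal and independent of the $\xi_i$. Given all the $\xi_i$ and the values $v\cdot\xi_1,\dots,v\cdot\xi_{i-1}$, the variable $v\cdot\xi_i$ is normal with variance greater than 1. Its density modulo $2\pi$ is therefore bounded by an absolute constant. Also

$$\int_{-\pi}^{\pi}e^{-\gamma(1-\cos x)}\,dx\le C\gamma^{-1/2}.$$

Integrating successively gives $E|\varphi(v)|^j\le(C_0\gamma^{-1/2})^D$, with $C_0$ absolute. Hence $V=t^{-1}\sum_{i\le j}g_i$ satisfies, for every $y\in\mathbb R^q$,

$$E\exp(-|V-y|^2/2)=E\{e^{-\mathrm i\,v\cdot y}\varphi(v)^j\}\le(C_0\gamma^{-1/2})^D.\tag{B.4}$$

*Step 4: counting values.* By (B.1), $E|V-F_j/t|^2\le4q$. Apply Jensen's inequality, and then sum (B.4) over the possible values $y$ of $F_j/t$:

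$$e^{-2q}\le E\exp(-|V-F_j/t|^2/2)\le|\mathbb G|\,(C_0\gamma^{-1/2})^D.$$

For $k$ sufficiently large in terms of $\varepsilon$, it follows that

$$\log|\mathbb G|\ge\frac q{4L}\Big(\frac{\log k}{2L}-\log C_0\Big)-2q\ge\frac{q\log k}{16L^2}.$$

Thus $q\le\max(4L,\ 16L^2\log|\mathbb G|/\log k)$. ∎

## References

Acharya, J., C.L. Canonne and H. Tyagi, Inference under information constraints I: lower bounds from chi-square contraction, *IEEE Trans. Inform. Theory*, **66** (2020) 7835–7855.

Alon, N., Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, *J. Comput. System Sci.*, **58** (1999) 137–147.

Barbour, A.D. and P. Hall, On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.*, **95** (1984) 473–480.

Bickel, P.J. and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A*, **50** (1988) 381–393.

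Charikar, M., K. Chen and M. Farach-Colton, Finding frequent items in data streams, *Theoret. Comput. Sci.*, **312** (2004) 3–15.

Dembo, A., A. Kagan and L.A. Shepp, Remarks on the maximum correlation coefficient, *Bernoulli*, **7** (2001) 343–350.

González-Manteiga, W., C. Sánchez-Sellero and M.P. Wand, Accuracy of binned kernel functional approximations, *Comput. Statist. Data Anal.*, **22** (1996) 1–16.

Gribelyuk, E., H. Lin, D.P. Woodruff, H. Yu and S. Zhou, Lifting linear sketches: optimal bounds and adversarial robustness, arXiv:2503.19629 (2025).

Halász, G., Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.*, **8** (1977) 197–211.

Hall, P., Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14** (1984) 1–16.

Hall, P. and M.P. Wand, On the accuracy of binned kernel density estimators, *J. Multivariate Anal.*, **56** (1996) 165–184.

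Laurent, B., Efficient estimation of integral functionals of a density, *Ann. Statist.*, **24** (1996) 659–681.

Meyer, Y., *Wavelets and Operators* (Cambridge University Press, Cambridge, 1992).

Minnotte, M.C., Achieving higher-order convergence rates for density estimation with binned data, *J. Amer. Statist. Assoc.*, **93** (1998) 663–672.

Singh, S., S.S. Du and B. Póczos, Efficient nonparametric smoothness estimation, *Adv. Neural Inform. Process. Syst.*, **29** (2016) 1010–1018.

Szabó, B., L. Vuursteen and H. van Zanten, Optimal high-dimensional and nonparametric distributed testing under communication constraints, *Ann. Statist.*, **51** (2023); arXiv:2202.00968.

Zhang, Q., Streaming algorithms for Gaussian kernel density statistics, arXiv:2609.09622 (2026).
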